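# On the Heisenberg uncertainty relation for general norms and its saturation up to a doubly logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Heisenberg uncertainty relation on $\mathbb R^n$ with position measured in an arbitrary norm and frequency in the dual norm. The product of the two root mean square spreads is at least $n/4\pi$. We show that, for every norm and every $n\ge3$, some wave function brings this product below $Cn(\ln\ln n)^2$, with $C$ an absolute constant. Gaussian functions give the bound $Cn\ln n$, and for the maximum norm they cannot go below $cn\sqrt{\ln n}$. As a consequence, every origin-symmetric convex body $K$ supports a function whose Fourier transform has 99% of its energy in $Cn(\ln\ln n)^2K^\circ$. Symmetry is essential: for a centered simplex of large dimension, the optimal product is of order $n\ln n$. The proof rests on an information-theoretic splitting of a normed space, and on a Gaussian comparison inequality involving the Fisher information matrix.

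## 1. Introduction

Gaussian functions saturate both the Cramér-Rao inequality and the Weyl-Heisenberg inequality, and the second follows from the first [1]. Bercher [2] extended the Cramér-Rao inequality to an arbitrary norm on $\mathbb R^n$, and showed that it is always saturated by the generalized $q$-Gaussians built on that norm. He also derived uncertainty relations for dual pairs of $\ell_p$ norms. These are sharp only in the Euclidean case, and he asked for optimal constants and extremal functions.

The difficulty is that the Cramér-Rao inequality measures the *gradient* of the wave function in the dual norm, as do the recent anisotropic inequalities of [3]. An uncertainty relation should measure the *frequency*. Parseval's identity connects the two for a Euclidean norm, but by Kwapień's theorem [4] it has no dimension-free substitute for general norms.

We study the basic form of the question, with ordinary second moments rather than the escort moments of [2], and with an arbitrary norm. Let $K$ be the unit ball of $\|\cdot\|$, so that the polar body $K^\circ$ is the unit ball of the dual norm $\|\cdot\|_*$. With $\hat\psi(\xi)=\int\psi(x)e^{-2\pi i\langle x,\xi\rangle}dx$, the optimal constant is

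$$\mathcal H(K)=\inf_{\int|\psi|^2=1}\Big(\int\|x\|^2|\psi(x)|^2dx\Big)^{1/2}\Big(\int\|\xi\|_*^2|\hat\psi(\xi)|^2d\xi\Big)^{1/2}.\tag{1}$$

It is invariant under linear transformations of $K$. It quantifies the familiar idea that polarity is a geometric form of the Fourier transform, which underlies de Gosson's work on quantum indeterminacy [5] and Nazarov's proof of the reverse Santaló inequality [6].

To our knowledge, the best published general upper bound on $\mathcal H(K)$ comes from Gaussian functions. For these, minimizing (1) is the $MM^*$ problem of convex geometry, and the theorem of Figiel, Tomczak-Jaegermann, Lewis and Pisier [7] gives $\mathcal H(K)\le Cn\ln n$. No improvement of that theorem can go below $cn\sqrt{\ln n}$, because of the cube; see [8, section 2.3].

We go below this Gaussian barrier for all norms at once. In section 5 we prove that, for $n\ge3$,

$$\frac n{4\pi}\le\mathcal H(K)\le Cn(\ln\ln n)^2.\tag{2}$$

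The lower bound is a direct combination of known inequalities, and the contribution of this paper is the upper bound. We do not know whether its doubly logarithmic factor is necessary. We also show that the upper bound fails for non-symmetric bodies, where the worst case is of order $n\ln n$.

The idea is as follows. A nonlinear correction can push a Gaussian position into a small multiple of $K$, at the price of a sparse perturbation of the frequency. Some norms, such as $\ell_1$, hardly notice sparse perturbations, while others, such as $\ell_\infty$, are dominated by them. In section 3 we show that $\mathbb R^n$ always splits into a subspace where $\|\cdot\|$ is of the first kind and a subspace where $\|\cdot\|_*$ is of the first kind. In section 4 we deduce that, on these subspaces, nearly Gaussian vectors have small norm. We can then correct the frequency on one subspace and the position on the other. The tools required are collected in section 2.

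## 2. Preliminary results

The letters $C,c$ denote positive absolute constants. Up to the end of section 5.1, we assume that $n$ exceeds a sufficiently large absolute constant, and we set

$$L=\ln n,\qquad t=L^{70},\qquad \beta=t^{-400},\qquad \varepsilon=t^{-405}.$$

The vectors $G,G',G''$ are standard Gaussian, with density $\gamma$, and are independent of everything else unless otherwise stated. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $|\cdot|_{\rm op}$ for the operator norm and $|\cdot|_1$ for the trace norm. The orthogonal projection on $F$ is $\Pi_F$. For $\Sigma\succeq0$, the matrix $\Sigma\wedge\beta$ is obtained by truncating the eigenvalues at $\beta$. Mutual information is denoted by $\mathcal I$.

For a random matrix $T$, Hölder's inequality applied to the singular values gives

$$\mathbb E|T|^2\le(\mathbb E|T|_1)^{2/3}\,(\mathbb E|T^\top T|^2)^{1/3}.\tag{3}$$

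**Gaussian averages.** For a random vector $X$ and a matrix $T$ with $n$ rows, let

$$\sigma(X)=(\mathbb E\|X\|^2)^{1/2},\qquad \ell(T)=(\mathbb E_G\|TG\|^2)^{1/2}.$$

Define $\sigma_*$ and $\ell_*$ likewise with the dual norm. The norm $\ell(T)$ is an increasing function of $TT^\top$, and

$$\ell(TU)\le\ell(T)|U|_{\rm op},\qquad \|x\|\le\ell(I)|x|,\qquad \ell(T)\le C\,\mathbb E_G\|TG\|.$$

Pisier's inequality [7, chapter 2] and its dual form read

$$\ell\big(\mathbb E[u(G)G^\top]\big)\le CL\,\sigma(u(G)),\qquad \ell_*(M)\le CL\sup_{\ell(T)\le1}\langle M,T\rangle.\tag{4}$$

**Moreau envelopes** [9]. For a convex function $W$ on a Euclidean space, let

$$W_\lambda(y)=\min_w\{W(y-w)+|w|^2/2\lambda\}.$$

The minimizer $w=\lambda\nabla W_\lambda(y)$ is a 1-Lipschitz function of $y$, and $w/\lambda$ is a subgradient of $W$ at $y-w$. We have $\partial_\lambda W_\lambda=-\frac12|\nabla W_\lambda|^2$ and, almost everywhere,

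$$|\nabla W_\lambda|\le|\nabla W|,\qquad W-\tfrac\lambda2|\nabla W|^2\le W_\lambda\le W.\tag{5}$$

**The Bures distance** [10]. For $\Sigma,\Sigma'\succeq0$, let $d^2(\Sigma,\Sigma')$ be the minimum of $\mathbb E|Z-Z'|^2$ over centered vectors with these covariances. It equals the minimum of $|\Delta|^2$ subject to $(\Sigma^{1/2}+\Delta)(\Sigma^{1/2}+\Delta)^\top=\Sigma'$. The function $d$ is a distance, and it does not increase under congruence by a contraction. Moreover, $d^2$ is subadditive under sums of pairs, and

$$d^2(\Sigma,\Sigma')\le|\Sigma-\Sigma'|_1,\qquad d^2(\mathbb EMM^\top,\mathbb EM'M'^\top)\le\mathbb E|M-M'|^2.\tag{6}$$

**Poincaré inequalities.** For a vector $Y$ with a smooth positive density, $C_P(Y)$ is the least $s$ such that $\operatorname{Var}u(Y)\le s\,\mathbb E|\nabla u(Y)|^2$ for all $u$.

We call a random $n\times n$ matrix $M$ *regular* if $|M|_{\rm op}\le1$ and, for some $s$, it is an $s^{-1/2}$-Lipschitz function of such a vector with $C_P(Y)\le s$. The dimension of $Y$ is arbitrary, and matrices carry the norm $|\cdot|$.

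**Lemma 1.** *(a) If $Y\in\mathbb R^n$ and $C_P(Y)\le s$, then $\sigma(\Pi(Y-\mathbb EY))\le2\sqrt{sL}\,\ell(I)$ for every orthogonal projection $\Pi$.*

*(b) If $M$ is regular and $A=MM^\top$, then for every random variable $\omega$,*

$$\mathbb E\,d^2(\mathbb E[A|\omega],\mathbb EA)\le80L\,\mathcal I(A;\omega)+2n^{-39}.$$

*Proof.* Let $\nu$ be the density of $Y$. Consider the stationary reversible diffusion $dY_u=\nabla\ln\nu(Y_u)du+\sqrt2\,dB_u$ with $Y_0=Y$. Its semigroup contracts centered functions in $L^2(\nu)$ by the factor $e^{-u/s}$.

For (a), we use the forward-backward decomposition of Lyons and Zheng, as in [11]. Subtracting the equation of the reversed process gives $Y_T-Y_0=(B_T-B'_T)/\sqrt2$, where $B'$ is another Brownian motion. Hence $\sigma(\Pi(Y_T-Y_0))\le\sqrt{2T}\,\ell(I)$. Also,

$$\mathbb E\big|\mathbb E[Y_T|Y_0]-\mathbb EY\big|^2\le sn\,e^{-2T/s}.$$

We condition $Y_T-Y_0$ on $Y_0$ and take $T=sL$.

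For (b), we may assume that $\omega$ depends on the diffusion only through $A$, so that $\mathcal I(Y_0;\omega)=\mathcal I(A;\omega)$. Consider the law of $Y_u$ given $\omega$. Its squared speed for the quadratic Wasserstein distance is at most the rate of decrease of its relative entropy ([12] and [13, Lemma 6.1]). By the Cauchy-Schwarz inequality, the squared distance between the laws at times $0$ and $T$ is therefore at most $T\,\mathcal I(A;\omega)$ on average.

Take $T=40sL$ and let $A_T$ be the value of $A$ at $Y_T$. By (6),

$$\mathbb E\,d^2(\mathbb E[A|\omega],\mathbb E[A_T|\omega])\le40L\,\mathcal I(A;\omega).$$

The contraction of the semigroup gives $\mathbb E\big|\mathbb E[A_T|\omega]-\mathbb EA\big|_1\le n^{-39}$. We conclude by (6) and the triangle inequality. ∎

The next lemma converts the duality of the norms into a bound on information.

**Lemma 2.** *Let $M$ be a symmetric contraction determined by a random variable $\mathsf S$, and let $g$ be a random vector with $\sigma_*(MG)\,\sigma(g)\le\tau$. If $y=JMg+G$ with $J>0$, then*

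$$\mathbb E\big|Mg-\mathbb E[Mg|\mathsf S,y]\big|^2\le\tau/J,\qquad \mathcal I(Mg;y\,|\,\mathsf S)\le J\tau.$$

*Proof.* Let $\hat g=\mathbb E[g|\mathsf S,y]$ and $e(J)=\mathbb E|M(g-\hat g)|^2$. The error $M(g-\hat g)$ is orthogonal to $y$ and to $M\hat g$, while $G$ is orthogonal to $Mg$. Thus

$$Je(J)=\mathbb E\langle G,M\hat g\rangle\le\sigma_*(MG)\,\sigma(\hat g)\le\tau.$$

By the identity of Guo, Shamai and Verdú [14], the derivative of the mutual information with respect to $J$ is $Je(J)$. ∎

Finally, we choose coordinates adapted to both norms. The approximation of the first Hermite projection used below comes from the standard proofs of (4).

**Lemma 3.** *After a linear change of variables, we have $\ell(I),\ell_*(I)\le CL\sqrt n$, and there are an integer $1\le m\le C\ln L$ and a smooth odd gradient field $f:\mathbb R^n\to\mathbb R^n$ such that*

*(a) $\sigma(G-f(G))\le2m\sqrt n$;*

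*(b) both $\mathbb E[\nabla f(G)^2]$ and $\mathbb E[f(G)f(G)^\top]$ are $\preceq\varepsilon t^{-2}I$;*

*(c) $f=f_0*\gamma$, where $f_0$ is $3m$-Lipschitz.*

*In the same coordinates, there is also such a field for the dual norm.*

*Proof.* Let $x(z)$ minimize $\|x\|^2+|z-x|^2$, and let $x_*(z)=z-x(z)$. Both maps are odd, 1-Lipschitz gradients, and

$$\|x\|^2=\|x_*\|_*^2=\langle x,x_*\rangle\le|z|^2/4.\tag{7}$$

We first arrange that $\mathbb E[x(G)G^\top]=I/2$. For a symmetric matrix $B$, define $x$ using the norm $\|e^B\cdot\|$, and let $S(B)=\mathbb E[x(G)G^\top]-I/2$. This matrix is symmetric and continuous in $B$.

Work in an eigenbasis of $B$, with eigenvalues $b_i$. By (7), $|x_i|\le c_Ke^{-b_i}|z|$ and $|(x_*)_i|\le c_Ke^{b_i}|z|$, where $c_K$ depends only on $K$. Hence

$$\operatorname{tr}(BS(B))\le c_K'-\tfrac12\textstyle\sum_i|b_i|.$$

This is negative for large $|B|$, so $S$ has a zero by Brouwer's theorem. We adopt the corresponding coordinates. Then also $\mathbb E[x_*(G)G^\top]=I/2$, and (4) and (7) bound $\ell(I)$ and $\ell_*(I)$.

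By Bernstein's inequality and the Hahn-Banach theorem, there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2m$, with $\int u\,d\mu=u'(0)$ for all polynomials $u$ of degree at most $m$. Set

$$f(z)=z-2\int\mathbb E\,x\big(\rho z+\sqrt{1-\rho^2}\,G\big)\,d\mu(\rho).$$

Then (a) follows from (7). For (c), define $f_0$ by the same formula with $1-2\rho^2$ in place of $1-\rho^2$.

The Hermite components of $\nabla f$ of degree less than $m$ vanish. The others are those of $\nabla x$, multiplied by numbers of modulus at most $2m2^{-m}$. So $\mathbb E[\nabla f(G)^2]\preceq4m^24^{-m}I$, which is at most $\varepsilon t^{-2}I$ for some $m\le C\ln L$. The Gaussian Poincaré inequality gives the rest of (b). For the dual norm, use $x_*$ in place of $x$. ∎

We keep these coordinates, and this value of $m$, up to the end of section 5.1.

## 3. The splitting of a normed space

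### 3.1. The main inequality

We call a random matrix $0\preceq A\preceq I$ *stable* if, for every random variable $\omega$,

$$\mathbb E\,d^2(\mathbb E[A|\omega],\mathbb EA)\le L^2\,\mathcal I(A;\omega)+n^{-30}.$$

By Lemma 1, $MM^\top$ is stable when $M$ is regular. The following inequality says that two stable mixtures of Gaussians, one small in each norm, have covariances that hardly overlap.

**Proposition 1.** *If $A$ and $B$ are stable and $\sigma_*(A^{1/2}G)\,\sigma(B^{1/2}G)\le\tau$, with $\tau>0$, then*

$$\operatorname{tr}\big[(\mathbb EA\wedge\beta)(\mathbb EB\wedge\beta)\big]\le CL^2\beta^{1/28}\tau+Cn^{-30}.$$

*Proof.* No coupling of $A^{1/2}G$ and $B^{1/2}G'$ has expected scalar product above $\tau$. We accumulate scalar product in stages, each of which reveals little about $A$ and $B$. The process must stop, and when it stops the overlap is small.

Set $\theta=\beta^{1/28}$ and $J=\lceil324\,\theta^{-12}\rceil$. At stage $j$ we have a variable $\omega$ and triples $\mathsf U=(A,a,A')$ and $\mathsf V=(B,b,B')$, independent given $\omega$. The matrices $A$ and $B$ have their original laws, and:

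1. $0\preceq A'\preceq A$, and $a+A'^{1/2}G$ has the law of $A^{1/2}G$;
2. $\mathbb E|a|^2\le j\tau$ and $\mathcal I(A;\omega)\le2jJ^2\tau$;
3. the same two properties hold for $(B,b,B')$;
4. $\mathbb E\langle a,b\rangle\ge j\theta^3\tau/2$.

At stage $0$, we take $\omega$ constant, $a=b=0$, $A'=A$ and $B'=B$. At any stage, Jensen's inequality gives $\mathbb E\langle a,b\rangle\le\sigma_*(a)\sigma(b)\le\tau$, so that $j\le2\theta^{-3}$. We show that stage $j+1$ can be reached whenever $\mathbb E\operatorname{tr}(A'B')>\theta\tau$.

*Extraction of a common part.* Let $M=A'^{1/2}$, $N=B'^{1/2}$ and $T=MN$. For a suitable orthogonal matrix $O$,

$$|T|_1=\mathbb E_G\langle MOG,NG\rangle\le\ell_*(M)\ell(N).$$

Thus $\theta\tau<\mathbb E|T|^2\le\mathbb E|T|_1\le\tau$, and (3) gives $\mathbb E|T^\top T|^2\ge\theta^3\tau$. With a new standard Gaussian vector $\zeta$, define

$$g=N\zeta,\qquad u=A'g=MT\zeta,\qquad v=B'u=NT^\top T\zeta.$$

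Replace $a$ and $b$ by $a^+=a+u$ and $b^+=b+v$. Replace $A'$ by $M(I-TT^\top)M$, and $B'$ by $N(I-(T^\top T)^2)N$. Property 1 is preserved on both sides, and

$$\mathbb E|a^+|^2,\ \mathbb E|b^+|^2\le(j+1)\tau,\qquad \mathbb E\langle a^+,b^+\rangle\ge\mathbb E\langle a,b\rangle+\theta^3\tau.\tag{8}$$

It remains to restore conditional independence.

*Two noisy observations.* Let $y=JMg+G$ and $y'=JNu+G'$, and put $\mathcal X=(\omega,\mathsf U,y)$ and $\mathcal Y=(\omega,\mathsf V,y')$. Here $\mathsf U$ and $\mathsf V$ are the triples before the replacement. Lemma 2 applies to $y$, and also to $y'$ with the two norms exchanged. Hence $\hat a=\mathbb E[a^+|\mathcal X]$ and $\hat b=\mathbb E[b^+|\mathcal Y]$ satisfy

$$\mathbb E|a^+-\hat a|^2,\ \mathbb E|b^+-\hat b|^2\le\tau/J.\tag{9}$$

By the chain rule and the same lemma,

$$\mathcal I(\mathcal X;\mathcal Y|\omega)=\mathcal I(y;\mathsf V|\omega,\mathsf U)+\mathcal I(y';\mathsf U,y\,|\,\omega,\mathsf V)\le2J\tau.\tag{10}$$

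*Conditioning.* We use a form of the pinning argument of [15, 16]. Given $\mathcal X$, draw $\mathcal Y_1,\mathcal Y_2,\dots$ from the conditional law of $\mathcal Y$, independently of each other and of everything else. Let $\omega_i=(\omega,\mathcal Y_1,\dots,\mathcal Y_i)$.

The increments of the martingale $\mathbb E[\hat a|\omega_i]$ are orthogonal. So, for some $i<J$, the increment from $i$ to $i+1$ has second moment at most $(j+1)\tau/J$. Now $(\mathcal X,\omega_i,\mathcal Y)$ has the same law as $(\mathcal X,\omega_i,\mathcal Y_{i+1})$, and $\hat b$ is a function of $\mathcal Y$. Therefore

$$\big|\mathbb E\langle\hat a-\mathbb E[\hat a|\omega_i],\hat b\rangle\big|=\big|\mathbb E\langle\mathbb E[\hat a|\omega_i,\mathcal Y]-\mathbb E[\hat a|\omega_i],\hat b\rangle\big|\le\frac{(j+1)\tau}{\sqrt J}.$$

Together with (8) and (9), this gives

$$\big|\mathbb E\langle a^+,b^+\rangle-\mathbb E\langle\mathbb E[a^+|\omega_i],\mathbb E[b^+|\omega_i]\rangle\big|\le\frac{3(j+1)\tau}{\sqrt J}\le\frac{\theta^3\tau}2.$$

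The new variables depend on $A$ and $B$ only through $\mathcal X$. By (10), they add at most $2J^2\tau$ to the information on either matrix. We take $\omega_i$ as the new $\omega$ and, given it, draw the two new triples independently from their conditional laws. This is stage $j+1$.

*Conclusion.* At the last stage, $\bar A=\mathbb E[A'|\omega]$ and $\bar B=\mathbb E[B'|\omega]$ satisfy $\mathbb E\operatorname{tr}(\bar A\bar B)\le\theta\tau$. Property 1 gives $\mathbb E\operatorname{tr}(A-A')=\mathbb E|a|^2$. By stability and (6),

$$\mathbb E\,d^2(\bar A,\mathbb EA),\ \mathbb E\,d^2(\bar B,\mathbb EB)\le D:=CL^2\theta^{-27}\tau+2n^{-30}.$$

Thus $\bar A$ has a factor $(\mathbb EA)^{1/2}+\Delta$ with $\mathbb E|\Delta|^2\le D$, and likewise for $\bar B$. Let $R_1=(\mathbb EA\wedge\beta)^{1/2}$ and $R_2=(\mathbb EB\wedge\beta)^{1/2}$. Multiplying the two factors on the right by fixed contractions, we obtain matrices $\Delta_1,\Delta_2$ with

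$$\mathbb E|\Delta_1|^2,\ \mathbb E|\Delta_2|^2\le D,\qquad \mathbb E|(R_1+\Delta_1)^\top(R_2+\Delta_2)|^2\le\theta\tau.$$

The quantity to be bounded is $h=|R_1R_2|^2$. We expand the product above, pair it with $R_1R_2$, and use $|R_i|_{\rm op}\le\sqrt\beta$. This yields

$$h\le\sqrt h\,\big(\sqrt{\theta\tau}+2\sqrt{\beta D}\big)+\beta D.$$

Hence $h\le C(\theta\tau+\beta D)$, which is the claim since $\beta=\theta^{28}$. ∎

### 3.2. Consequence for sparse perturbations

We call $N$ *sparse* if it is regular and $\mathbb ENN^\top\preceq\varepsilon I$. The model case is a diagonal matrix whose entries are independent and rarely non-zero. We first show that a norm which is sensitive to a sparse matrix produces a regular matrix that is very small in the dual norm.

**Lemma 4.** *Let $N$ be sparse, with range in a fixed subspace $F$, and suppose that $\mathbb E\ell(N)>\sqrt n/t$. Then there is a regular $M$ such that, with $\Sigma=\mathbb EMM^\top$ and $k=\operatorname{tr}\Sigma$,*

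$$k\ge n^{-3},\qquad \ell_*(M)\le t^2k/\sqrt n,\qquad \operatorname{tr}[\Pi_F(\Sigma\wedge\beta)]\ge k/(4t^4).$$

*Proof.* Let $\ell_\lambda$ be the Moreau envelope of $\ell$ on the space of $n\times n$ matrices, and set $M=\lambda\nabla\ell_\lambda(N)$. Then

$$\langle M,T\rangle\le\lambda\ell(T)\quad\text{for all }T,\text{ with equality for }T=N-M.\tag{11}$$

Taking $T=(N-M)O$ with $O$ orthogonal shows that the trace of $M^\top(N-M)$ equals its trace norm. So this matrix is symmetric and nonnegative, and

$$M^\top M\preceq M^\top N\preceq N^\top N.\tag{12}$$

In particular $|M|_{\rm op}\le1$. Since $M$ is a 1-Lipschitz function of $N$, it is regular.

Write $k(\lambda)=\mathbb E|M|^2$. Then $\mathbb E\ell(N)=\int_0^\infty k(\lambda)\,d\lambda/(2\lambda^2)$, and (11) and (12) give $k(\lambda)\le\min(n^2\lambda^2,n)$. The values of $\lambda$ outside $[n^{-3},n^2]$ therefore contribute at most $1/n$ to the integral. We can thus choose $\lambda$ in this interval with $k/\lambda\ge\sqrt n/(5tL)$. In particular $k\ge n^{-3}$. By (4) and (11),

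$$\ell_*(M)\le CL\lambda\le t^2k/\sqrt n,\qquad |M|_1\le\lambda\ell(I)\le t^2k.$$

Now (3) and (12) give $\mathbb E|M^\top N|^2\ge k/t^4$. Let $H$ be the spectral subspace $\{\Sigma>\beta\}$. Its dimension is at most $k/\beta$, so $\mathbb E|\Pi_HN|^2\le\varepsilon k/\beta=k/t^5$. From

$$M^\top N=(\Pi_F\Pi_{H^\perp}M)^\top N+M^\top\Pi_HN,$$

we get $\mathbb E|\Pi_F\Pi_{H^\perp}M|^2\ge k/(4t^4)$. The left side is at most $\operatorname{tr}[\Pi_F(\Sigma\wedge\beta)]$. ∎

**Theorem 1.** *For large $n$, in the coordinates of Lemma 3, there is a subspace $F$ such that*

- *$\mathbb E\ell(N)\le\sqrt n/t$ for every sparse $N$ with range in $F$;*
- *$\mathbb E\ell_*(N)\le\sqrt n/t$ for every sparse $N$ with range in $F^\perp$.*

*Proof.* Start from $S=0$, and let $F$ be the spectral subspace $\{S\le\beta\}$. If the first assertion fails for $F$, apply Lemma 4, replace $S$ by $S+\Sigma$, and repeat.

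Put $Q=(\beta I+S)^{-1}$. Since $\Sigma\wedge\beta\preceq Q^{-1}$, we have

$$(\beta I+S+\Sigma)^{-1}\preceq(Q^{-1}+\Sigma\wedge\beta)^{-1}\preceq Q-\tfrac12Q(\Sigma\wedge\beta)Q.$$

Also $Q^2\succeq\Pi_F/(4\beta^2)$. So each step decreases $\beta\operatorname{tr}Q$ by at least $k/(32\beta t^4)$. This quantity starts at $n$. The process therefore stops after $j\le n^4$ steps, having produced matrices $M_1,\dots,M_j$ with $\sum k_i\le32\beta t^4n$. The final $F$ satisfies the first assertion. If $j=0$, then $F^\perp=\{0\}$ and we are done.

Otherwise, we combine the $M_i$ into one stable matrix. Take them independent, and set

$$Z=(I+S)^{-1/2}[M_1,\dots,M_j],\qquad A_0=ZZ^\top,\qquad A=L^{-1}A_0\,\mathbf 1_{\{|A_0|_{\rm op}\le L\}}.$$

The matrix $A_0$ is a sum of independent nonnegative contractions, with mean $S(I+S)^{-1}\preceq I$. The matrix Chernoff inequality [17] gives

$$\mathbb P(|A_0|_{\rm op}>L)\le n(e/L)^L\le n^{-100},$$

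so that $\mathbb E|A-A_0/L|_1\le n^{-95}$.

To check stability, we may assume that $\omega$ depends on the $M_i$ only through $A$. Independence then gives $\sum_i\mathcal I(M_iM_i^\top;\omega)\le\mathcal I(A;\omega)$. By Lemma 1(b) and the properties of $d$,

$$\mathbb E\,d^2(\mathbb E[A|\omega],\mathbb EA)\le3\big(80L\,\mathcal I(A;\omega)+2n^{-35}+2n^{-95}\big).$$

Hence $A$ is stable.

Next, let $\alpha=32\beta t^6\sqrt n$. By Lemma 4, $\ell_*([M_1,\dots,M_j])\le\alpha$ and $\ell_*(S)\le\sum_i\mathbb E\ell_*(M_iM_i^\top)\le\alpha$. Moreover,

$$Z=[M_1,\dots,M_j]-\big((I+S)^{1/2}-I\big)Z,$$

and $(I+S)^{1/2}-I$ equals $S$ times a contraction. When $|A_0|_{\rm op}\le L$, this gives $\ell_*(Z)\le(1+\sqrt L)\alpha$. Thus $\ell_*(A^{1/2})\le2\alpha$ always.

Suppose now that the second assertion fails. Lemma 4, applied to the dual norm and to $F^\perp$, gives a regular $M'$ with parameter $k'\ge n^{-3}$. Proposition 1 applies to $A$ and $B=M'M'^\top$, with $\tau=64\beta t^8k'$.

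On the other hand, $(\mathbb EA_0/L)\wedge\beta\succeq\frac\beta{2L}\Pi_{F^\perp}$, and truncation at $\beta$ is 1-Lipschitz for $|\cdot|$. We obtain

$$\frac{\beta k'}{8Lt^4}\le CL^2\,t^{-14}\,\beta t^8k'+Cn^{-30}.$$

This is false for large $n$. ∎

## 4. Two comparison inequalities involving the score

Let $F$ be the subspace of Theorem 1. Its two assertions are symmetric, so each result of this section also holds with $\|\cdot\|_*$ and $F^\perp$ in place of $\|\cdot\|$ and $F$. We begin with Gaussian vectors.

**Proposition 2.** *We have $\ell(\Pi_F)\le Cm\sqrt n$.*

*Proof.* Since $\nabla f(z)=\mathbb E[f_0(z+G)G^\top]$, the map $\nabla f$ is $3m$-Lipschitz. By Lemma 3, the matrix $\Pi_F\nabla f(G)/(3m)$ is sparse, so

$$\mathbb E\ell(\Pi_F\nabla f(G))\le3m\sqrt n/t.$$

By the Maurey-Pisier inequality [7, chapter 4], $\mathbb E\|\Pi_Ff(G)\|$ is at most $\pi/2$ times this quantity. With $R=L^2$, set

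$$X=G-f(G)+G'/R,\qquad \mathcal S=f(G)-G'/R+R\,\nabla f(G)G'.$$

Then $\mathbb E\|X\|\le3m\sqrt n$ and $\mathbb E\|\Pi_F\mathcal S\|\le\sqrt n$. Gaussian integration by parts in $G$ and $G'$ gives $\mathbb E\nabla h(X)=\mathbb E[h(X)(X+\mathcal S)]$ for Lipschitz functions $h$.

Consider $X_u=\Pi_{F^\perp}X+e^{-u}\Pi_FX+\sqrt{1-e^{-2u}}\,\Pi_FG''$. If $W$ is a mollification of the norm, the last identity yields

$$\frac d{du}\mathbb EW(X_u)=e^{-u}\,\mathbb E\langle\nabla W(X_u),\Pi_F\mathcal S\rangle\le e^{-u}\sqrt n.$$

We integrate over $u\ge0$ and use the symmetry of $G''$:

$$\mathbb E\|\Pi_FG''\|\le\mathbb E\|\Pi_{F^\perp}X+\Pi_FG''\|\le4m\sqrt n.\qquad∎$$

For a vector $Y$ with density $\nu$, the Fisher information matrix relative to the Gaussian is

$$\mathcal J(Y)=\mathbb E\big[(Y+\nabla\ln\nu(Y))(Y+\nabla\ln\nu(Y))^\top\big].$$

Comparisons with a Gaussian that hold for every norm lose a factor $\sqrt{\ln n}$, even for a log-concave vector [18, 8]; see [19] for sums of such vectors. On $F$, a small Fisher matrix removes this loss.

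**Proposition 3.** *Let $Y\in\mathbb R^n$ be symmetric, with a smooth positive density, $C_P(Y)\le L^9$ and $\mathcal J(Y)\preceq(\varepsilon/t)I$. Then*

$$\sigma(\Pi_FY)^2\le\ell(\Pi_F)^2+Cn.$$

*Proof.* We use Lindeberg's replacement method along subspaces chosen adaptively. Set $s=L^9$, $r=\sqrt n\,L^{-16}$ and $\eta=L^{-18}$, so that $\eta\ell(I)\le r$.

Call $(E,W)$ admissible if $E$ is a subspace of $F$ and $W$ is an even convex function on $E$ which is 1-Lipschitz for $\|\cdot\|$. With $Y_E=\Pi_EY$, define

$$\operatorname{gap}(W)=\mathbb EW(Y_E)-\mathbb EW(\Pi_EG),\qquad \Gamma(W)^2=\mathbb E|\nabla W(Y_E)|^2.$$

We claim that, if $\Gamma=\Gamma(W)>0$, there is an admissible pair $(E',W')$ with

$$\Gamma(W')\le\Gamma/2,\qquad \operatorname{gap}(W)\le\operatorname{gap}(W')+3r.\tag{13}$$

*Smoothing.* Let $\lambda=r/\Gamma^2$ and $V(y)=\mathbb EW_\lambda(y+\eta\Pi_EG)$. The function $V-W_\lambda$ takes values in $[0,r]$ and has a $1/\lambda$-Lipschitz gradient. Its gradient is therefore at most $\sqrt{2r/\lambda}=\sqrt2\,\Gamma$. With (5), this gives

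$$\mathbb E|\nabla V(Y_E)|^2\le9\Gamma^2,\qquad \operatorname{gap}(W)\le\operatorname{gap}(V)+3r/2.\tag{14}$$

The matrix

$$M(y)=\lambda\nabla^2V(y)=\frac\lambda\eta\,\mathbb E\big[\nabla W_\lambda(y+\eta\Pi_EG)(\Pi_EG)^\top\big]$$

lies between $0$ and $\Pi_E$, and is a $1/\eta$-Lipschitz function of $y$. For every $T$ with range in $E$, it satisfies $\langle M,T\rangle\le(\lambda/\eta)\ell(T)$. In particular $\operatorname{tr}M^2\le\operatorname{tr}M\le\lambda r/\eta^2$.

*Choice of the subspace.* Let $H$ be the spectral subspace $\{\mathbb EM(Y_E)^2>\varepsilon\}$, and let $E'$ be its orthogonal complement in $E$. Then $\dim H\le\lambda r/(\varepsilon\eta^2)$. The matrix $\eta s^{-1/2}\Pi_{E'}M(Y_E)$ is sparse, with range in $F$. By Theorem 1,

$$\mathbb E|\Pi_{E'}M|^2=\mathbb E\langle M,\Pi_{E'}M\rangle\le\frac{\lambda\sqrt{sn}}{\eta^2t}\le\frac{\lambda r}{16s}.$$

By symmetry, $\nabla V(Y_E)$ is centered. The Poincaré inequality thus gives

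$$\mathbb E|\Pi_{E'}\nabla V(Y_E)|^2\le\Gamma^2/16.\tag{15}$$

*Replacement.* The relative score of $Y_E$ is a conditional expectation of the projected relative score of $Y$. So, given $Y_{E'}$, the law of $Y_H$ has relative Fisher information at most $(\varepsilon/t)\dim H$ on average. By the Gaussian transportation and logarithmic Sobolev inequalities [12], this information bounds the squared Wasserstein distance to the Gaussian.

We can therefore couple $Y_E$ with $Y'=Y_{E'}+\Pi_HG$, where $G$ is independent of $Y_{E'}$, in such a way that

$$\mathbb E|Y_E-Y'|^2\le\frac{\lambda r}{t\eta^2}\le\frac{\lambda^2\Gamma^2}{16}.$$

Define $W'(y)=\mathbb EV(y+\Pi_HG)$ on $E'$. Since $\nabla V$ is $1/\lambda$-Lipschitz, (15) gives $\Gamma(W')\le\Gamma/4+\Gamma/4$. By convexity and (14),

$$\operatorname{gap}(V)-\operatorname{gap}(W')=\mathbb EV(Y_E)-\mathbb EV(Y')\le3\lambda\Gamma^2/4=3r/4.$$

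This proves (13).

Initially $\Gamma\le\ell(I)\le n$, so after at most $5L$ steps $\Gamma\le n^{-2}$. For the function reached, convexity gives $\operatorname{gap}(W)\le\mathbb E\langle\nabla W(Y_E),Y_E\rangle\le\Gamma\sqrt{sn}\le r$. Hence every admissible function has gap at most $16Lr$.

Finally, let $\rho=L^{14}\sqrt n$. On $F$, take $W(y)=\|y\|^2/(2\rho)$ for $\|y\|\le\rho$, and $W(y)=\|y\|-\rho/2$ otherwise. Then

$$2\rho W(y)\le\|y\|^2\le2\rho W(y)+\|y\|^4/\rho^2.$$

Lemma 1(a), together with the Poincaré inequality for $\|\Pi_Fy\|^2$, gives $\mathbb E\|\Pi_FY\|^4\le CL^{28}n^2$. Therefore $\sigma(\Pi_FY)^2\le\ell(\Pi_F)^2+32L\rho r+Cn$, and $L\rho r\le n$. ∎

## 5. Uncertainty relations for a general norm

### 5.1. Wave functions with a nonlinear phase

We normalize the momentum as $p=-2i\nabla$, which corresponds to $4\pi\xi$. Then $[z_j,p_k]=2i\delta_{jk}$, and both $z$ and $p$ are standard Gaussian in the state $\gamma^{1/2}$. In a given state, we identify a commuting family of observables with a random vector having its distribution.

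**Lemma 5.** *Let $\chi=\gamma^{1/2}e^{i\phi/2}$ on $\mathbb R^d$, where $\phi$ is real and $b=\nabla\phi$ equals $b_0*\gamma$ for some $\Lambda$-Lipschitz map $b_0$. Let $P$ be the momentum in this state, and $Y=(P+4G)/\sqrt{17}$. Then*

$$C_P(Y)\le(1+\Lambda)^2,\qquad \mathcal J(Y)\preceq\mathbb E[b(G)b(G)^\top].$$

*Proof.* The vector of operators $\mathcal A=\frac12(z+ip-ib)$ satisfies $\mathcal A(h\chi)=\chi\nabla h$. In particular $\mathcal A\chi=0$.

Let $\Phi(y)=\mathbb E\Phi_0(y+4G)$, where $\Phi_0$ is real, smooth and compactly supported. The Gaussian Poincaré inequality, applied to $h=\Phi(p)\chi/\chi$, gives

$$\sqrt{\operatorname{Var}\Phi(P)}\le\|[\mathcal A,\Phi(p)]\chi\|_{L^2}\le\|\nabla\Phi(p)\chi\|_{L^2}+\tfrac12\|[b,\Phi(p)]\chi\|_{L^2}.\tag{16}$$

For a scalar function $u$ and $j\ge1$, the Hermite expansion of $\nabla u$ yields

$$|\nabla^j\,\mathbb Eu(y+\kappa G)|^2\le(j-1)!\,\kappa^{2-2j}\,\mathbb E|\nabla u(y+\kappa G)|^2.\tag{17}$$

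Applied to $\langle b_0,e\rangle$ for unit vectors $e$, this shows that $\nabla^jb(z)$ has norm at most $\Lambda\sqrt{(j-1)!}$ as a map from $j$-tensors to vectors.

Since $e^{i\langle w,p\rangle}$ is the translation by $2w$, Taylor's formula gives

$$[\Phi(p),b(z)]=\sum_{j\ge1}\frac{(-2i)^j}{j!}\,\nabla^jb(z)\cdot\nabla^j\Phi(p).$$

The exchange of sum and integral is justified because the Fourier density of $\Phi$ is $O(e^{-8|w|^2})$, while the Taylor series of $b(z+2w)-b(z)$ is dominated by $2\Lambda e^{4|w|^2}$.

Put $D^2=\mathbb E|\nabla\Phi_0(P+4G)|^2$. By (17) with $\kappa=4$, the $j$-th term of the series, applied to $\chi$, has norm at most $4\Lambda2^{-j}D$. So (16) gives $\operatorname{Var}\Phi(P)\le(1+2\Lambda)^2D^2$. The variance of $\Phi_0(P+4G)$ given $P$ is at most $16D^2$ on average. Adding the two and rescaling proves the first claim.

For the second, pair the identity $\mathcal A\chi=0$ with $\Phi(p)\chi$ and take imaginary parts. For every vector $e$,

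$$\mathbb E[\langle P,e\rangle\Phi(P)-\partial_e\Phi(P)]=\operatorname{Re}\big\langle\Phi(p)\chi,\langle b,e\rangle\chi\big\rangle.$$

Take $\Phi_0=h(\cdot/\sqrt{17})$. By Gaussian integration by parts, the left side equals $\sqrt{17}\,\mathbb E[\langle Y,e\rangle h(Y)-\partial_eh(Y)]$. The right side is at most $(\mathbb Eh(Y)^2)^{1/2}(\mathbb E\langle b(G),e\rangle^2)^{1/2}$. Taking the supremum over $h$ bounds $\langle\mathcal J(Y)e,e\rangle$ as claimed. ∎

**Proposition 4.** *There are a state on $\mathbb R^{2n}$ and two commuting families $X,P$ of $n$ observables, linear in the positions and momenta, such that $[X_j,P_k]=2i\delta_{jk}$ and*

$$\sigma(X)\le Cm\sqrt n,\qquad \sigma_*(\Pi_{F^\perp}P)\le Cm\sqrt n.$$

*Proof.* Write $f=\nabla U$, and set $R=L^2$ and $\kappa=\sqrt{1-R^{-2}}$. For $(z,y)\in\mathbb R^{2n}$, let $w=\kappa z+y/R$, and define

$$\chi(z,y)=\gamma(z,y)^{1/2}e^{iR^2U(w)/2},\qquad X=z-\frac{p_y}{\kappa R},\qquad P=p_z.$$

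The commutation relations are immediate, and $w$ is standard Gaussian in this state.

Lemma 5 applies on $\mathbb R^{2n}$ with $\Lambda=3mR^2$. Taking a marginal, we see that $Y=(P+4G)/\sqrt{17}$ satisfies $C_P(Y)\le L^9$ and $\mathcal J(Y)\preceq R^4\varepsilon t^{-2}I\preceq(\varepsilon/t)I$. It is symmetric because $\chi$ is even. Jensen's inequality, with Propositions 2 and 3 for the dual norm, gives

$$\sigma_*(\Pi_{F^\perp}P)\le\sqrt{17}\,\sigma_*(\Pi_{F^\perp}Y)\le Cm\sqrt n.$$

To estimate $X$, we condition on $z$, which commutes with $p_y$. The conditional mean of $p_y$ is $R\,\mathbb E[f(w)|z]$. Hence

$$\mathbb E[X|z]=\kappa^{-1}\,\mathbb E[w-f(w)\,|\,z],$$

and $\sigma(\mathbb E[X|z])\le3m\sqrt n$ by Lemma 3(a).

For fixed $z$, the gradient in $y$ of $R^2U(w)$ is $Rf(\kappa z+y/R)$. This is the convolution with $\gamma$ of the $3m$-Lipschitz map $y\mapsto R\,\mathbb Ef_0(\kappa z+y/R+\kappa G)$. So Lemma 5 applies in the variable $y$ with $\Lambda=3m$. By Jensen's inequality and Lemma 1(a),

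$$\sigma(X-\mathbb E[X|z])\le Cm\sqrt L\,\ell(I)/R\le m\sqrt n.\qquad∎$$

### 5.2. The main result

**Theorem 2.** *There is an absolute constant $C$ such that, for every $n\ge3$ and every norm on $\mathbb R^n$ with unit ball $K$,*

$$\frac n{4\pi}\le\mathcal H(K)\le Cn(\ln\ln n)^2.$$

*Equality holds on the left if and only if $K$ is an ellipsoid.*

*Proof.* We begin with the upper bound. For bounded $n$ it follows from the Gaussian bound $Cn\ln n$, so we assume that $n$ is large and use the coordinates of Lemma 3.

Let $(X_1,P_1)$ be given by Proposition 4. Let $(X_2,P_2)$ be given by the same proposition for the dual norm, so that $\sigma_*(X_2)$ and $\sigma(\Pi_FP_2)$ are at most $Cm\sqrt n$. In the tensor product of the two states, set

$$X=X_1+\Pi_FP_2,\qquad P=\Pi_{F^\perp}P_1-X_2.$$

Each of these families commutes, and

$$[X_j,P_k]=2i(\Pi_{F^\perp}+\Pi_F)_{jk}=2i\delta_{jk}.$$

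Each is a sum of two independent random vectors, so $\sigma(X)^2+\sigma_*(P)^2\le Cm^2n$.

The components of $X$ and $P$ are linear in the canonical operators on $L^2(\mathbb R^{4n})$, and they can be completed to a symplectic basis. A metaplectic unitary operator [20, chapter 4] therefore turns them into the position and momentum of the first $n$ variables. Let $\Psi(x,x')$, with $x'\in\mathbb R^{3n}$, be the transformed state.

The quantity $\sigma(X)^2+\sigma_*(P)^2$ is an average over $x'$ of the same quantity for the normalized functions $\Psi(\cdot,x')$. One of these functions, say $\psi$, thus satisfies

$$\int\|x\|^2|\psi|^2dx+16\pi^2\int\|\xi\|_*^2|\hat\psi|^2d\xi\le Cm^2n.$$

Since $m\le C\ln\ln n$, the upper bound follows.

For the lower bound, let $a$ and $b$ be the two factors in (1), and let $\omega_n$ be the volume of the Euclidean unit ball. Among densities with a given second moment of the norm, the generalized Gaussian has the largest Shannon entropy $h$. This gives

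$$h(|\psi|^2)\le\frac n2\ln\frac{2\pi ea^2}n+\ln\frac{\operatorname{vol}K}{\omega_n},$$

and likewise for $|\hat\psi|^2$ with $b$ and $K^\circ$. Beckner's inequality [21] states that $h(|\psi|^2)+h(|\hat\psi|^2)\ge n\ln(e/2)$. Hence

$$ab\ge\frac n{4\pi}\Big(\frac{\omega_n^2}{\operatorname{vol}K\,\operatorname{vol}K^\circ}\Big)^{1/n}.$$

By the Blaschke-Santaló inequality [22], the last factor is at least 1, with equality only for ellipsoids. For an ellipsoid, a Gaussian attains $n/4\pi$. ∎

**Corollary 1.** *For every origin-symmetric convex body $K\subset\mathbb R^n$, $n\ge3$, there is a normalized $\psi$ supported in $K$ such that $|\hat\psi|^2$ gives mass at least $0.99$ to $Cn(\ln\ln n)^2K^\circ$.*

*Proof.* Dilate the function of Theorem 2 so that the first factor in (1) equals $10^{-3}$. By Markov's inequality, its part outside $K$ has $L^2$ norm at most $10^{-3}$. The same holds for the part of its Fourier transform outside $Cn(\ln\ln n)^2K^\circ$, with a larger $C$. We restrict the function to $K$, normalize it, and apply Parseval's identity. ∎

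### 5.3. Case of a non-symmetric body

Definition (1) makes sense for any convex body with centroid at the origin, with the gauge of $K$ in place of $\|\cdot\|$ and its support function in place of $\|\cdot\|_*$. Bizeul's $MM^*$ estimate [8, Corollary 1.5] then gives $\mathcal H(K)\le Cn\ln n$ by means of a Gaussian. In this generality, no choice of wave function improves that order.

**Proposition 5.** *If $K$ is a simplex with centroid at the origin and $n$ is large, then $\mathcal H(K)\ge cn\ln n$.*

*Proof.* Let $N=n+1$ and $K=\{x\in\mathbb R^N:\sum x_i=0,\ x_i\ge-1\}$. Its gauge is $\max(-x_i)$ and its support function is $N\max\xi_i$. Consider a function whose product of spreads is $N\alpha^2$. After complex conjugation and a dilation, both $\max(-x_i)$ and $\max(-\xi_i)$ have root mean square $\alpha$.

Multiply this function by a fixed Gaussian in the direction $(1,\dots,1)$. Then shift position and frequency by $a(1,\dots,1)$, where $a=C(\alpha+1)$. In the resulting state $\psi$ on $\mathbb R^N$, with probability at least $1-10^{-4}$, all the $x_i$ are positive and their mean is at most $2a$. The same holds for $\xi$. So, on average over $i$, each of $|x_i|$ and $|\xi_i|$ exceeds $Ca$ with probability at most $2\cdot10^{-4}$.

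Consider the commuting generators of dilations $D_i=-i(x_i\partial_i+\frac12)$. Apply to $\psi$ smooth cutoffs at scale $Ca$, first in $\xi_i$ and then in $x_i$. This produces $\psi_i$ with $\|D_i\psi_i\|_{L^2}\le Ca^2$, and with $\|\psi-\psi_i\|_{L^2}^2\le10^{-3}$ on average over $i$. For a larger $C$, the average of $\mathbb P(|D_i|>Ca^2)$ is therefore at most $1/10$. Let $\Omega$ be the spectral projection on the event that $|D_i|\le Ca^2$ for at least half of the indices. Then $\|\Omega\psi\|_{L^2}^2\ge4/5$.

In one variable, the projections on $\{x>0\}$ and $\{\xi>0\}$ commute with $D$, and each has rank one on the two-dimensional spectral fibre $D=\tau$. The Fourier transform of $x_+^{-1/2+i\tau}$ has modulus proportional to $e^{\pm\pi\tau/2}|\xi|^{-1/2}$ on the two half-lines. So the product of the two projections has squared norm $(1+e^{-2\pi\tau})^{-1}$ on this fibre.

It follows that, on the range of $\Omega$, the product of the two projections on the positive orthant has squared norm at most $(1+e^{-Ca^2})^{-N/2}$. But this product commutes with $\Omega$ and moves $\psi$ by at most $1/50$, so its norm on that range is at least $1/2$. Hence $a^2\ge c\ln n$, and $\alpha^2\ge c\ln n$ for large $n$. ∎

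## 6. Conclusions

The Cramér-Rao inequality of [2] is saturated for every norm. We have shown that the Heisenberg inequality, with the frequency measured in the dual norm, is saturated for every norm up to a factor $C(\ln\ln n)^2$. Gaussian functions cannot achieve this for all norms, and for a simplex no function can. The wave functions are obtained from two Gaussians with nonlinear phases, joined along the splitting of Theorem 1.

The absolute constant produced by the proof is very large, and we have not identified exact minimizers. The doubly logarithmic factor enters only through the degree $m$ in Lemma 3, which must make the perturbation sparser than a fixed power of $1/\ln n$. Whether $\mathcal H(K)\le Cn$ for all symmetric bodies remains open, as do the optimal constants in the escort inequalities of [2].
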